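# An Approximation Scheme for a Class of Multistage Dual Network Programs and its Application to Dynamic Ground Holding with Fixed Landing Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multistage version of the dual network model of Ball, Hoffman, Odoni and Rifkin. The scenarios are not listed. They come from an arbitrary finite process, unaffected by the decisions, which can be simulated forward from any history. We assume relatively complete recourse, unary data, and shortage and excess costs with a bounded cost ratio $r$. We give an integer policy of expected cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$. For fixed $r$ and $\varepsilon$, it runs in time polynomial in the number of stages, the size of one scenario and $1/\delta$.

The result applies to dynamic ground holding in a network of airports with connecting flights, fixed landing sequences and a bounded ratio of airborne to ground delay cost. It approximates even the cost in excess of that attainable with a perfect forecast. We also prove two limits, both for a single airport. No fully polynomial scheme exists in the simulator model. If the landing sequence is free, the problem is NP-hard to approximate within some constant factor, even when the scenarios are listed.

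## 1 Introduction

Ball, Hoffman, Odoni and Rifkin [1] showed that a stochastic model for planning the arrival rates at an airport has dual network structure. In suitable variables, each of its constraints bounds one variable or a difference of two. The plan in that model is chosen once, and the input is a list of scenarios. If the plan may be revised whenever the forecast changes, the list becomes a tree whose size is typically exponential in the number of periods. A network algorithm for the whole tree is then of little use. We show that dual network structure lets us avoid building the tree.

The model has stages $t=1,\dots,T$. A *scenario* $\omega$ is a sequence of $T$ observations, and its first $t$ entries form the *history* at stage $t$. The set of scenarios is finite but may be arbitrarily large. Their distribution is arbitrary and does not depend on the decisions.

There are $n$ integer variables, each belonging to a stage. A *policy* chooses each variable as a function of the history at its stage, possibly with the help of independent random numbers. The problem, which we call MDN, is

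$$\text{Min } \; \mathbb E\,[f_\omega(x)] \tag{1}$$

subject to

$$x_i-x_j\le c \quad\text{for each constraint } (i,j,c) \text{ of } \omega \qquad (x_0=0), \tag{2}$$

$$x_i\in\{0,1,\dots,U\}\quad\text{for } i=1,\dots,n. \tag{3}$$

Each constraint also belongs to a stage. The constraints of stage $t$ are determined by the history at stage $t$ and involve only variables of stages at most $t$. We assume *relatively complete recourse*: in every scenario and for every $t\ge1$, each solution of the constraints of the stages before $t$ extends to a solution of those of stage $t$.

Fix $r\ge1$. The cost $f_\omega$ is a sum of terms of two kinds:

$$\text{shortage terms}\qquad b\,(\kappa-x_i)^+, \tag{4}$$

$$\text{excess terms}\qquad a\,(x_j-\kappa)^+-h\,(x_i-\kappa)^+,\qquad h\le(1-1/r)\,a. \tag{5}$$

In (5), the constraints must imply $x_i\le x_j$. All data are integers, with $a,b,h\ge0$ and $0\le\kappa\le U$. The terms may depend on the entire scenario. Already for $r=1$ they express every integer-valued separable convex cost, measured from its minimum on the box (3). The term with coefficient $h$ allows a unit to be held in a cheaper state, as when a flight waits on the ground rather than in the air.

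The distribution is available only through a *simulator*. Given a history, it returns a scenario drawn from the conditional distribution, together with its constraints and cost terms. A call counts as one step. The *size* $\sigma\ge2$ is a known upper bound on $n$, $T$, $U$, the number of constraints of a scenario, and the sum of the cost coefficients of a scenario. We write OPT for the optimal value.

Our main result, proved in Section 3, is a feasible policy of expected cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$ that runs in $(\sigma/\delta)^{O(r^2/\varepsilon^2)}$ steps. The number of scenarios does not appear in this bound, and the number of stages does not appear in the exponent. Section 2 shows that dynamic ground holding with fixed landing sequences is a case of MDN. Section 3 also shows that the scheme cannot be made fully polynomial, and that approximation becomes NP-hard when the sequences are free.

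## 2 Application to Dynamic Ground Holding

A ground delay program holds flights at their origins so that they need not wait in the air. A period of ground delay costs $g$ and a period of airborne delay costs $a$, where $a>g\ge1$ are integers. Put $h=a-g$ and $r=a/g$. A flight must be released before the capacity at its arrival time is known, but a flight still on the ground can respond to each new forecast.

We consider $F$ flights and any number of airports. Flight $f$ has duration $d_f\ge1$ and scheduled arrival period $s_f>d_f$. The observation in period $t$ contains the arrival capacities of the airports for that period, together with any forecast information. Some pairs $(f,f')$ are connections, meaning that $f'$ cannot depart until $c_{ff'}\ge1$ periods after $f$ has landed. Each airport has a prescribed *landing sequence*, for example the order of the published schedule. Departure and landing times are decided dynamically. As in [1], delay is charged through period $T$.

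We use cumulative variables of the kind used by Bertsimas and Stock Patterson [3]:

- $y_{ft}=1$ if $f$ has not departed by the end of period $t-d_f$. This variable belongs to stage $t-d_f$.
- $w_{ft}=1$ if $f$ has not landed by the end of period $t$. This variable belongs to stage $t$.

Both are the constant 1 for $t<s_f$. The problem, which we call DGHP, is

$$\text{Min }\;\mathbb E\sum_f\sum_{t=s_f}^T\big(g\,y_{ft}+a\,(w_{ft}-y_{ft})\big)=\mathbb E\sum_f\sum_{t=s_f}^T\big(a\,w_{ft}-h\,y_{ft}\big) \tag{6}$$

over binary variables, subject to

$$y_{ft}\le y_{f,t-1},\qquad w_{ft}\le w_{f,t-1},\qquad y_{ft}\le w_{ft}, \tag{7}$$

$$w_{ft}\le w_{f't}\quad\text{if } f' \text{ follows } f \text{ in a landing sequence}, \tag{8}$$

$$w_{f,t-1}\le w_{f't}\quad\text{if } f' \text{ is } A_t \text{ places after } f \text{ in a landing sequence}, \tag{9}$$

$$w_{f,\;t-d_{f'}-c_{ff'}}\le y_{f't}\quad\text{for each connection } (f,f'). \tag{10}$$

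In (9), $A_t$ is the capacity of the airport concerned, and $f'=f$ if $A_t=0$. Given (7) and (8), this constraint says that at most $A_t$ flights land in period $t$.

Recourse is relatively complete, because it is always feasible to let nothing depart or land in the next period. Each summand of (6) is an excess term. Thus DGHP is a case of MDN with $U=1$.

Suppose that there is one airport, there are no connections, and all flights have the same duration $d$. Flights that are ready to depart are then interchangeable, so they may be released and landed in schedule order at no loss. This is the model of [1] with the planned arrival rate for period $t$ announced in period $t-d$.

Much of the cost in (6) may be unavoidable. In a given scenario, the feasible set is closed under componentwise minimum, so it has a least element $(y^0,w^0)$. Every solution costs at least $g\sum w^0_{ft}$. The solution $y=w=w^0$ is feasible and attains this value, which is therefore the optimal cost under a perfect forecast. Subtracting it from (6) leaves the *avoidable cost*

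$$\sum_{(f,t):\,w^0_{ft}=1}h\,(1-y_{ft})\;+\sum_{(f,t):\,w^0_{ft}=0}\big(a\,w_{ft}-h\,y_{ft}\big), \tag{11}$$

where $s_f\le t\le T$ in both sums. This is again a sum of terms (4) and (5), so our guarantee applies to it as well.

Dynamic ground holding models were developed by Richetta and Odoni [15] and by Mukherjee and Hansen [12]. Estes and Ball [8] studied the strength of the linear relaxation. These models take an explicit scenario tree and leave the landing sequence free. Connections between airports were modeled by Vranas, Bertsimas and Odoni [17]. The single-airport model resembles lost-sales inventory control, whose lattice structure is described by Zipkin [20].

In the simulator model, Swamy and Shmoys [16] give approximation algorithms for a fixed number of stages. Chen and Goldberg [6] treat optimal stopping with any number of stages. Chen [5] extends their method, using flows, to approximate the value of an online bipartite independent set problem; according to [4], this does not yield an efficient policy. Cetin, Chen and Goldberg [4] treat packing problems with sparse columns, including bipartite independent sets in graphs of bounded degree. Zhang and Jaillet [19] treat convex problems that couple consecutive stages. The last two papers compute decisions only along the observed history, as we do. They obtain additive error of order $\varepsilon T$, with bounds that, uniformly in $T$, are exponential in a power of $1/\varepsilon$.

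The present result differs from this work in three respects. First, the policy is integral and satisfies every constraint in every scenario. Second, no sparsity is assumed, which matters because one unused landing slot can delay every later flight. Third, the error is relative, apart from a term $\delta$ that can be made inverse polynomial in polynomial time. We know of no published approximation scheme for dynamic ground holding under general weather processes, and of no published hardness result for the single-airport dynamic problem with uniform linear costs.

## 3 Theoretical Results

The main result of this section is Theorem 4. We first prove two negative results, Theorems 2 and 3, which show what form a positive result can take. The proof of Theorem 4 does not depend on them.

Both negative results use the following single-airport instances, without connections. There are $J$ *blocks* of three consecutive periods, followed by a *tail* of $L$ periods. With $H=3J+L$, these are the periods $3H+1,\dots,4H=T$. All durations are $H$ or $3H$, so every departure decision is made by period $3H$. Until then, the only information consists of certain forecast *signals*.

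Each block has a *late* flight, scheduled for its second period. It may also have an *early* flight, scheduled for its first period.

The signals determine a *regular* capacity profile, which has capacity 2 in the third period of each block. They also determine a list of *penalties* $(B,\mu)$, where $B$ is a set of flights and the weights $\mu>0$ sum to at most $\bar\mu$. Given the signals, the regular profile is replaced with probability $\mu/(aL)$ by the profile of the penalty $(B,\mu)$. This profile has one unit of capacity for each flight. The unit is placed in the flight's scheduled period if the flight is in $B$, and in the third period of its block otherwise. No profile has any capacity outside the blocks.

Call a policy *confined* if every flight arrives within its own block. In a given block, let $u$ indicate that the late flight is held. Let $v_1\ge v_2$ indicate that the early flight is held for at least one and at least two periods. Define $Q_B$ as the maximum, over the blocks that meet $B$, of

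- $u$, if the block has no early flight;
- $v_1$, if $B$ contains only the early flight of the block;
- $\max(v_1,\,v_2+u)$, if $B$ contains both flights.

We use only sets $B$ for which these cases are exhaustive.

**Lemma 1** *Let the landing sequence be free and let $L\ge\bar\mu/g$. Then OPT differs by at most $3JF\bar\mu/L$ from the minimum, over confined policies, of*

$$\mathbb E\Big[\text{cost under the regular profile}+\sum_{(B,\mu)}\mu\,Q_B\Big].$$

**Proof.** We may assume that waiting flights land whenever capacity allows. Given a policy, make each flight that would arrive after its block arrive in the third period of its block instead. The result is again a policy.

Fix the signals, and suppose that this change removes $j$ periods of ground delay. Under the regular profile, the queue now empties at the end of each block, and no arrivals have been added to the first two periods of any block. Hence the cost falls by at least $gj$. Under a penalty profile, the number of flights that have not landed does not increase in any period. By (6), the cost rises by at most $hj$. Penalty profiles have total probability at most $g/a$, so the expected cost does not rise. Thus some optimal policy is confined.

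For a confined policy and a penalty profile, total arrivals equal total capacity. The queue after the last block is therefore the largest excess of cumulative capacity over cumulative arrivals. This excess is zero at the end of each block, and inspection of the other two periods shows that its maximum is $Q_B$. The queue persists through the tail at cost $aLQ_B$, which contributes $\mu Q_B$ to the expectation.

Under every profile, the cost incurred before the tail lies in $[0,3JFa]$. Replacing it by the regular cost changes the expectation by at most $3JFa\cdot\bar\mu/(aL)$. ∎

**Theorem 2** *Fix $a>g\ge1$. There is a constant $c>0$ such that, with a free landing sequence, it is NP-hard to approximate the optimal expected cost within a factor $1+c$. This holds for one airport, explicitly listed scenarios, two flight durations and one binary forecast signal.*

**Proof.** It is NP-hard to approximate, within some constant factor, the size $\tau$ of a minimum vertex cover of a cubic graph $(V,E)$ [7]. Orient the edges arbitrarily. Give each vertex $i$ a block with only a late flight, and each edge $e$ a block with both flights.

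Late flights have duration $3H$ and early flights have duration $H$. A fair signal, 1 or 2, is observed in period $2H$. The variables $u_i,u_e$ are thus chosen before the signal, and the early flights are controlled after it.

A vertex block has regular capacities $(0,0,2)$, so its regular cost is $a-hu_i$. All penalties have weight $h$.

*Signal 1.* An edge block has regular capacities $(1,0,2)$. The penalty sets are:

- the flight of each vertex;
- the two flights of each edge;
- for each vertex $i$, its flight together with both flights of every edge leaving $i$.

Holding an early flight raises the regular cost and lowers no penalty, so we may take $v_1=v_2=0$. An edge block then costs $a-hu_e$. The expression in Lemma 1 becomes

$$a|V|+a|E|+h\sum_i\max(u_i,\alpha_i),\qquad \alpha_i=\max_{e\text{ leaves }i}u_e,$$

where an empty maximum is zero.

*Signal 2.* An edge block has regular capacities $(0,1,2)$. The penalty sets are:

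- the early flight of each edge;
- for each vertex $i$, its flight together with the early flights of all edges entering $i$.

By (6), an edge block has regular cost $a(2+v_2u_e)-h(v_1+v_2+u_e)$. No penalty depends on $v_2$. Write $v_e$ for $v_1$. Minimizing over $v_2\le v_e$ gives $2a-hv_e-h\max(u_e,v_e)$. The expression in Lemma 1 becomes

$$a|V|+2a|E|-h\sum_e\max(u_e,v_e)+h\sum_i\big(\max(u_i,\beta_i)-u_i\big),\qquad \beta_i=\max_{e\text{ enters }i}v_e .$$

Now average the two expressions. For binary $\alpha_i$ and $\beta_i$,

$$\min_{u_i\in\{0,1\}}\big(\max(u_i,\alpha_i)+\max(u_i,\beta_i)-u_i\big)=\max(\alpha_i,\beta_i).$$

So we pay $h/2$ for each vertex in a chosen set, and gain $h/2$ for each edge that the set covers. A minimum vertex cover is an optimal choice. With $L$ of polynomial size, Lemma 1 gives

$$\Big|\,\mathrm{OPT}-a|V|-\tfrac12(3a-h)|E|-\tfrac12h\tau\,\Big|\le h/8 .$$

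Since $|V|\le2\tau$ and $|E|\le3\tau$, we have $\mathrm{OPT}\le7a\tau$. A relative error $c$ in OPT therefore determines $\tau$ to within $14ac\tau/h+1/4$. For small $c$, this is NP-hard. ∎

The next result needs no complexity assumption. Let $R(G)$ be the number of input bits that a randomized algorithm must read, in the worst case, to compute a partial Boolean function $G$ with error at most $1/3$. We use two published facts.

(a) There is an absolute constant $\gamma>0$ with the following property. The number of adaptive randomized queries needed to distinguish a monotone function $\phi:\{0,1\}^D\to\{0,1\}$ from a function that differs from every monotone one on at least a fraction $\gamma$ of the points tends to infinity with $D$ (Belovs and Blais [2]).

(b) There is an absolute constant $c_0>0$ such that $R(G_1\circ G_2)\ge c_0R(G_1)\sqrt{R(G_2)}$ for all partial Boolean functions $G_1,G_2$. Here each input of $G_1$ is the value of $G_2$ on a separate set of bits. This is Corollary 1 of Gavinsky, Lee, Santha and Sanyal [9], combined with majority voting for $G_1$.

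**Theorem 3** *Fix $a>g\ge1$. No algorithm whose number of simulator calls is polynomial in $F$, $T$, $1/\varepsilon$ and $1/\delta$ attains expected cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$ on all instances of DGHP. This holds for one airport, no connections and a common flight duration.*

**Proof.** *A function that is hard to compute.* Define a partial function $G$ whose input bits are indexed by pairs $(\xi,+)$ and $(\xi,-)$, for $\xi\in\{0,1\}^D$. The two bits must have the form $\phi(\xi)$ and $1-\phi(\xi)$. Let $G=0$ if $\phi$ is monotone, and $G=1$ if $\phi$ is far from monotone in the sense of (a).

Let $G^k$ be the $k$-fold composition. By (b),

$$R(G^k)\ge\big(c_0\sqrt{R(G)}\big)^{k-1}. \tag{12}$$

A valid input of $G^k$ labels every node of a tree of depth $k$ by a bit. The leaves carry the input, and each other node carries the value of $G$ on its children.

*A multistage problem.* First choose binary variables $\alpha_0,\beta_0$. In round $j=1,\dots,k$, choose a binary vector $(u^j_\xi)$, and then observe a uniformly random signal $(\xi,\pm)$. Put

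$$(\alpha_j,\beta_j)=(\alpha_{j-1},\,u^j_\xi)\ \text{ for the sign }+,\qquad (\alpha_j,\beta_j)=(u^j_\xi,\,\beta_{j-1})\ \text{ for the sign }-.$$

The signals trace a path to a leaf, whose label $z$ is observed with the last signal. The cost is

$$C=(1-\alpha_0)+\beta_0+\sum_j\sum_{\xi<\xi'}(u^j_\xi-u^j_{\xi'})^+ + z\,(\alpha_k-\beta_k)^+,$$

where $<$ is the componentwise partial order.

We may assume that $(\alpha_0,\beta_0)=(1,0)$ and that every $u^j$ is monotone. Indeed, a first violation costs at least 1, whereas complying from that point on costs at most 1. Call the node reached after $j$ rounds *bad* if its label is 1 and $(\alpha_j,\beta_j)=(1,0)$. Then $C$ indicates that the leaf is bad.

At a node that is not bad, we can ensure that no child is bad. If $\alpha\le\beta$, choose the constant vector $\alpha$. Otherwise the label is 0, so the function $\phi$ given by the children's labels is monotone, and we choose $u=\phi$. Hence $\min\mathbb E\,C=0$ when $G^k=0$.

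At a bad node, any monotone $u$ differs from $\phi$ on at least a fraction $\gamma$ of the points. If $\phi(\xi)=1$ and $u_\xi=0$, the child $(\xi,+)$ is bad. If $\phi(\xi)=0$ and $u_\xi=1$, the child $(\xi,-)$ is bad. Hence $\min\mathbb E\,C\ge(\gamma/2)^k$ when $G^k=1$.

*A ground holding instance.* List the $F=k2^D+2$ variables as $u_1,\dots,u_F$, in the order in which they are chosen. Give each a block with only a late flight, of duration $H$, and regular capacities $(0,0,2)$. Release each signal just after the hold decisions of its round. Use the schedule order as the landing sequence. As noted in Section 2, the optimum is then the same as with a free sequence.

Put $K=2^D$. The identity $(u-u')^+=\max(u,u')-u'$ gives

$$C-1+K\sum_i u_i=\sum_{B\in\mathcal B}\,\max_{i\in B}u_i ,$$

where $\mathcal B$ is a list of $O(F^2)$ sets of size one or two, determined by the signals and $z$. Use these sets as penalties of weight $h/K$. The expression in Lemma 1 is then

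$$aF-h/K+(h/K)\,\mathbb E\,C.$$

Let $\Gamma=(h/K)(\gamma/2)^k$, and choose $L$ so that the error in Lemma 1 is at most $\Gamma/8$.

Suppose that the algorithm in the statement exists. Run it with $\delta=\Gamma/16$ and $\varepsilon=\Gamma/(16aFT)$. Its expected cost exceeds $aF-h/K$ by at most $\Gamma/4$ if $G^k=0$, and by at least $7\Gamma/8$ if $G^k=1$. Costs lie in $[0,aFT]$, so $O((aFT/\Gamma)^2)$ independent runs on simulated scenarios compute $G^k$ with error at most $1/3$.

Each simulator call can be answered by reading one leaf label. Also, $T$ and $1/\Gamma$ are polynomial in $F(2/\gamma)^k$. Hence

$$R(G^k)\le\big(F(2/\gamma)^k\big)^{c_1},$$

where $c_1$ is independent of $D$ and $k$. By (a), we can fix $D$ with $c_0\sqrt{R(G)}>(2/\gamma)^{c_1}$. Since $F$ grows only linearly in $k$, this contradicts (12) for large $k$. ∎

The cost $C$ also shows why (5) needs a bound on $h$. Each term $(u-u')^+$ can be written as $x-u'$, with a last-stage variable $x\ge u,u'$. So if $h=a$ were allowed, $C$ would define an instance of MDN whose value is either 0 or at least $(\gamma/2)^k$. The same argument would then exclude every finite approximation factor, with additive error $\delta$, in time polynomial in $\sigma/\delta$.

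**Theorem 4** *Let $0<\varepsilon,\delta\le1$. Consider MDN with relatively complete recourse, size $\sigma$, and cost terms (4) and (5) with ratio $r$. Given a simulator, there is a randomized policy that is feasible in every scenario, has expected cost at most*

$$(1+\varepsilon)\,\mathrm{OPT}+\delta,$$

*and computes all its decisions in $(\sigma/\delta)^{O(r^2/\varepsilon^2)}$ steps.*

The proof has three parts. We first remove the constraints. We then solve, by a local algorithm, a relaxation in which each decision is shared by only a few scenarios. Finally, we show that no single scenario has much influence on a shared decision, which turns the relaxed solution into a policy.

Replace each $x_i$ by the $U$ binary variables $[x_i\ge l]$, for $l=1,\dots,U$, as in Hochbaum and Naor [10]. Every constraint becomes a set of inequalities $x_u\le x_v$ between binary variables or the constants 0 and 1. The cost terms become sums of terms $b(1-x_i)$ and $ax_j-hx_i$, with $x_i\le x_j$ implied in the latter. From now on all variables are binary. Their number, and the sum of the cost coefficients of a scenario, are at most $\Lambda=\sigma^2$.

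Fix a scenario $\omega$. Call a variable *fixed* if it has the same value in all feasible solutions. For unfixed variables, write $u\preceq v$ if $x_u\le x_v$ in all feasible solutions. Both notions are computed by reachability in the graph of the inequalities.

Substitute the fixed values into the cost. If $x_j$ is fixed at 1, an excess term becomes $(a-h)+h(1-x_i)$. If only $x_i$ is fixed, its value is 0, and we get an excess term with $h=0$. If $x_j$ is fixed at 0, the term vanishes. So the cost is a constant $c_\omega\ge0$ plus terms of the same two kinds in unfixed variables. For a vector $y$ with entries in $[0,1]$, define

$$\Phi_\omega(y)=\sum_{\text{shortage}}b\Big(1-\min_{v\succeq i}y_v\Big)+\sum_{\text{excess}}\Big(a\max_{v\preceq j}y_v-h\min_{v\succeq i}y_v\Big), \tag{13}$$

omitting the last minimum when $h=0$. This function is convex, and it is $\Lambda$-Lipschitz in the maximum norm.

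A *proposal* is a policy for choosing a binary vector $y$ with no constraints. Let $\Phi^*$ be the least value of $\mathbb E\,\Phi_\omega(y)$ over proposals.

**Lemma 5** *We have $\mathbb E\,c_\omega+\Phi^*\le\mathrm{OPT}$. Moreover, any proposal $y$ can be converted stage by stage, in polynomial time, into a feasible policy $x$ with $f_\omega(x)\le c_\omega+\Phi_\omega(y)$ in every scenario.*

**Proof.** A feasible $x$ satisfies $f_\omega(x)=c_\omega+\Phi_\omega(x)$. This gives the first claim.

For the second, process the variables in order of stage. Give each fixed variable its value. For an unfixed variable $v$:

- set $x_v=1$ if some earlier $u\preceq v$ has $x_u=1$;
- set $x_v=0$ if some earlier $u\succeq v$ has $x_u=0$;
- otherwise set $x_v=y_v$.

By transitivity and induction, the first two cases never conflict and $x$ respects $\preceq$. Hence $x$ is feasible.

By relatively complete recourse, the projection of the feasible set onto the first $t$ stages is the solution set of the constraints of those stages. The history at stage $t$ therefore determines which of these variables are fixed, their values, and the relation $\preceq$ among the others. So $x$ is a policy.

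Induction also gives

$$\min_{u\succeq v}y_u\le x_v\le\max_{u\preceq v}y_u$$

for each unfixed $v$. The cost bound follows term by term. ∎

Let $m\ge2$. A *population* is a finite family of scenarios, called *members*, together with a partition of the members for each variable $v$. The parts, called *$v$-groups*, have at most $m$ members each.

An *assignment* $Y$ gives each group a number in $[0,1]$. Each member $\omega$ reads a vector $y$ from the groups that contain it. Let $\Psi(Y)$ be the sum of $\Phi_\omega(y)$ over the members. We identify a binary assignment with the set of groups that have value 1.

We minimize $\Psi$ through a matching problem, in the spirit of Picard's reduction of closure problems to cuts [14]. The idea of finding short augmenting paths locally is due to Nguyen and Onak [13]. We use two further published facts.

(c) Suppose that a matching has no augmenting path with fewer than $2\ell-1$ edges. After augmenting along a maximal vertex-disjoint family of augmenting paths with $2\ell-1$ edges, no augmenting path with at most $2\ell-1$ edges remains (Hopcroft and Karp [11]).

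(d) Rank the vertices of a finite graph uniformly at random. To *test* a vertex, recursively test its lower-ranked neighbors in increasing order of rank. Reject it as soon as one of them is accepted, and accept it if none is. The accepted vertices form a maximal independent set. The expected number of calls, summed over all starting vertices, is at most the number of vertices plus the number of edges (Yoshida, Yamamoto and Ito [18]).

**Lemma 6** *Let $k\ge1$ be an integer and let $\Delta=m\Lambda^2$. There is a randomized rule that gives every population of $N$ members an assignment $\hat Y$ with*

$$\mathbb E\,\Psi(\hat Y)\le\Big(1+\frac rk\Big)\min_{Y\text{ binary}}\Psi(Y)+\frac{\delta N}2 .$$

*The value of $\hat Y$ at one group can be computed in $(\Delta/\delta)^{O(k^2)}$ steps in the worst case, by moving from groups to their members and from members to their groups. The rule uses neither $N$ nor the names of the members.*

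**Proof.** *The graph.* For each member, create the following vertices from the terms of (13):

- for a shortage term, $b$ *sources*;
- for an excess term, $h$ sources and a *bundle* of $a$ *sinks*.

The *scope* of a source is the set of that member's $v$-groups with $v\succeq i$. The scope of a sink is the set of its $v$-groups with $v\preceq j$. Join a source to a sink when their scopes meet. There are at most $N\Lambda$ vertices, and every degree is at most $\Delta$.

Let $\beta$ be the number of sources from shortage terms. For binary $Y$,

$$\Psi(Y)=\beta-\#\{\text{sources with scope inside }Y\}+\#\{\text{sinks with scope meeting }Y\}. \tag{14}$$

Initially, match the $h$ sources of each excess term into its own bundle. These edges exist because $i\preceq j$. Exactly $\beta$ sources are then unmatched, and so is at least a fraction $1/r$ of every bundle.

Suppose that we make $\varphi$ augmentations, leaving $\beta-\varphi$ sources unmatched. If a matched source has its scope inside $Y$, then the scope of its mate meets $Y$. By (14),

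$$\Psi(Y)\ge\varphi\quad\text{for every binary }Y. \tag{15}$$

*The augmentations.* We run phases $\ell=1,\dots,k$. During these phases some unmatched sources are *retired*, that is, removed from the graph.

In phase $\ell$, form the conflict graph whose vertices are the augmenting paths with $2\ell-1$ edges. Two paths are adjacent if they intersect. Give the paths fresh independent random ranks. Put

$$P=k\Delta^k,\qquad Z=\lceil4k^2\Lambda P^2/\delta\rceil .$$

Call a path *decided* if its test in (d) ends within $Z$ calls. Augment along all paths that are decided and accepted. Then retire each source that is still unmatched and that starts an undecided path.

The paths used form a maximal disjoint family in the graph without the retired sources. Indeed, a decided and rejected path meets an accepted path whose test is part of its own, and which is therefore decided and used. An undecided path whose source is not retired shares that source with a path that was used. By (c) and induction, no augmenting path with at most $2\ell-1$ edges remains after phase $\ell$.

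In each phase, a vertex lies on at most $P$ paths. It has at most $k$ possible positions, and the path is then determined by its at most $k$ nonmatching edges. So the conflict graph has at most $N\Lambda P$ vertices and degree at most $2kP$. By (d), the expected number of undecided paths in a phase is at most $2kN\Lambda P^2/Z$. The total number $\rho$ of retired sources therefore satisfies

$$\mathbb E\,\rho\le\delta N/2. \tag{16}$$

*The assignment.* Let $\varphi$ be the total number of augmentations. Let $X_0$ be the set of sources that end unmatched and unretired, so that $|X_0|=\beta-\varphi-\rho$. For $j=0,\dots,k-1$, define:

- $Y_j$, the union of the scopes of the sources in $X_j$;
- $W_j$, the set of sinks whose scopes meet $Y_j$;
- $X_{j+1}$, the union of $X_0$ and the mates of the sinks in $W_j$.

The set $W_j$ is the neighborhood of $X_j$. Each of its sinks is reached from $X_0$ by an alternating path with at most $2j+1\le2k-1$ edges, and hence is matched. With $W_{-1}=\emptyset$, we have $|X_j|=|X_0|+|W_{j-1}|$. Then (14) gives

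$$\Psi(Y_j)\le\beta-|X_j|+|W_j|=\varphi+\rho+|W_j|-|W_{j-1}|.$$

Let $\hat Y$ be the average of $Y_0,\dots,Y_{k-1}$. By convexity,

$$\Psi(\hat Y)\le\varphi+\rho+|W_{k-1}|/k .$$

The sinks of a bundle have the same scope, so $W_{k-1}$ is a union of completely matched bundles. At least a fraction $1/r$ of each was unmatched at the start, and each augmentation matches exactly one new sink. Hence $|W_{k-1}|\le r\varphi$. Together with (15) and (16), this proves the bound on $\mathbb E\,\Psi(\hat Y)$.

*The running time.* The *status* of a vertex is its mate, or the fact that it is unmatched or retired. To find a status after phase $\ell$, list the paths of that phase through the vertex, and run each of their tests for at most $Z$ calls. Listing the paths through any one vertex takes $\Delta^{O(k)}$ status queries for phase $\ell-1$. So one query for phase $\ell$ makes

$$Z\Delta^{O(k)}=(\Delta/\delta)^{O(k)}$$

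queries for phase $\ell-1$. A final status therefore costs $(\Delta/\delta)^{O(k^2)}$ steps.

The value of $\hat Y$ at a group is determined by the final statuses within distance $2k$ of the sources of its members. There are $\Delta^{O(k)}$ of these. Ranks are generated when first needed and then stored; only their relative order is used. ∎

**Proof of Theorem 4.** Put $k=\lceil r/\varepsilon\rceil$ and $m=\lceil4\Lambda^4/\delta^2\rceil$.

*A random population.* For the analysis only, draw $N$ independent scenarios. For each variable $v$ independently, sort the members into classes by their history at the stage of $v$. Split each class uniformly at random into groups of size $m$, with at most one smaller group left over.

An optimal deterministic proposal takes the same value of $y_v$ on all members of a $v$-group. It therefore defines a binary assignment, and $\mathbb E\min_Y\Psi(Y)\le N\Phi^*$. Let $\omega$ be the first member, and let $\hat y$ be the vector that it reads from $\hat Y$. By Lemma 6 and the symmetry among the members,

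$$\mathbb E\,\Phi_\omega(\hat y)\le(1+\varepsilon)\Phi^*+\delta/2. \tag{17}$$

*Its limit.* Consider the following infinite structure. Start from a random scenario $\omega$. Whenever a member has no $v$-group, create one by adding $m-1$ new members. These are drawn independently, conditional on that member's history at the stage of $v$. The simulator can generate any finite part of this structure on demand, and the rule of Lemma 6 can be run on it.

In the finite population, computing $\hat y$ opens a number of groups that is bounded independently of $N$. Let $N\to\infty$. Since there are finitely many scenarios, their empirical frequencies converge to their probabilities. With probability tending to one, each newly opened group is full and its other members have not been seen before. The joint law of their scenarios tends to that of independent conditional draws.

Hence the law of $(\omega,\hat y)$ converges to its law in the infinite structure. Since $\Phi$ is bounded, (17) holds there as well. From now on we use only the infinite structure.

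*Removing the dependence on the future.* Put

$$q_v(\omega)=\mathbb E[\hat y_v\mid\omega],\qquad p_v=\mathbb E[\hat y_v\mid\text{history of }\omega\text{ at the stage of }v].$$

By Jensen's inequality,

$$\mathbb E\,\Phi_\omega(q(\omega))\le\mathbb E\,\Phi_\omega(\hat y). \tag{18}$$

The number $q_v(\omega)$ may depend on the future, but we show that it is close to $p_v$. Condition on the history at the stage of $v$. The members $\omega^1=\omega,\omega^2,\dots,\omega^m$ of the $v$-group of $\omega$ are then independent and identically distributed. The structures attached to them grow independently by the same law, and the rule does not distinguish among them. Therefore

$$\mathbb E[\hat y_v\mid\omega^s]=q_v(\omega^s)\quad\text{for } s=1,\dots,m.$$

The variables $q_v(\omega^s)-p_v$ are the orthogonal projections of $\hat y_v-p_v$ onto the spaces of centered functions of $\omega^s$. By independence, these $m$ spaces are mutually orthogonal. Bessel's inequality gives

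$$m\,\mathbb E\,(q_v(\omega)-p_v)^2\le\mathbb E\,(\hat y_v-p_v)^2\le\tfrac14. \tag{19}$$

*The policy.* At the start, draw one number $\theta$ uniformly from $[0,1)$. When a variable $v$ is due, proceed as follows.

1. Draw $m$ scenarios conditional on the observed history, and regard them as a $v$-group.
2. Compute $\hat Y$ at this group, growing the infinite structure as needed.
3. Carry out steps 1 and 2 independently $m$ times in all, and let $\tilde p_v$ be the average of the results.
4. Propose $y_v=1$ if $\tilde p_v>\theta$, and $y_v=0$ otherwise.

This is a proposal, since it uses only the observed history. Given $\omega$, the number $\tilde p_v$ has mean $p_v$ and variance at most $1/(4m)$. With (19), we get

$$\mathbb E\,|\tilde p_v-q_v(\omega)|\le1/\sqrt m .$$

Maxima and minima commute with rounding at a common threshold, so averaging $\Phi_\omega(y)$ over $\theta$ gives $\Phi_\omega(\tilde p)$. There are at most $\Lambda$ variables, and $\Phi_\omega$ is $\Lambda$-Lipschitz. By (17) and (18),

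$$\mathbb E\,\Phi_\omega(y)=\mathbb E\,\Phi_\omega(\tilde p)\le\mathbb E\,\Phi_\omega(q(\omega))+\frac{\Lambda^2}{\sqrt m}\le(1+\varepsilon)\Phi^*+\delta .$$

Lemma 5 converts $y$ into a feasible policy of expected cost at most

$$\mathbb E\,c_\omega+(1+\varepsilon)\Phi^*+\delta\le(1+\varepsilon)\mathrm{OPT}+\delta .$$

The policy evaluates the rule of Lemma 6 at most $m\Lambda$ times, and $\Delta$ is polynomial in $\sigma/\delta$. This gives the running time. ∎

Applying Theorem 4 to (6) and to (11) gives the following consequences.

**Corollary 7** *Fix $a>g\ge1$ and $0<\varepsilon\le1$. Consider dynamic ground holding with any number of airports, arbitrary durations and connections, and fixed landing sequences. Given a simulator, a feasible policy of expected cost at most $(1+\varepsilon)\mathrm{OPT}+\delta$ can be executed in time polynomial in $F$, $T$ and $1/\delta$. The same holds with cost replaced by avoidable cost.*

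**Corollary 8** *For one airport, no connections and a common flight duration, Corollary 7 holds with no restriction on the landing sequence. By Theorem 3, the running time cannot also be polynomial in $1/\varepsilon$.*

## 4 Implementation

The policy needs the schedule, the two delay costs, and a generator that can continue the weather and its forecasts from any history. A fixed archive of past weather is not enough, because the algorithm also restarts the generator from histories that it has itself simulated. No Markov property or independence between airports is needed.

The term $\delta$ accounts for events too rare to be sampled. If the optimal expected cost is at least that of one period of ground delay for one flight, then taking $\delta=\varepsilon$ gives a purely multiplicative factor $1+2\varepsilon$.

The exponent in Theorem 4 is large. The result establishes polynomial complexity and is not offered as an operational procedure; we have made no computational tests. Two questions remain open. One is whether the exponent can be made independent of $\varepsilon$, at the price of a factor that depends only on $r$ and $\varepsilon$. The other is the best ratio attainable when flights of different durations may be resequenced.

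## References

[1] M. O. Ball, R. Hoffman, A. R. Odoni, and R. Rifkin. A Stochastic Integer Program with Dual Network Structure and Its Application to the Ground-Holding Problem. *Operations Research*, 51:167–171, 2003.

[2] A. Belovs and E. Blais. A Polynomial Lower Bound for Testing Monotonicity. *Proceedings of STOC*, 2016.

[3] D. Bertsimas and S. Stock Patterson. The Air Traffic Flow Management Problem with Enroute Capacities. *Operations Research*, 46:406–422, 1998.

[4] S. Cetin, Y. Chen, and D. A. Goldberg. Online Stochastic Packing and Combinatorial Allocation with General Correlations. arXiv:2508.13458.

[5] Y. Chen. Ph.D. thesis, Cornell University, 2021. Cited as described in [4].

[6] Y. Chen and D. A. Goldberg. Beating the Curse of Dimensionality in Options Pricing and Optimal Stopping. arXiv:1807.02227.

[7] M. Chlebík and J. Chlebíková. Complexity of Approximating Bounded Variants of Optimization Problems. *Theoretical Computer Science*, 354:320–338, 2006.

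[8] A. S. Estes and M. O. Ball. Equity and Strength in Stochastic Integer Programming Models for the Dynamic Single Airport Ground-Holding Problem. *Transportation Science*, 54, 2020.

[9] D. Gavinsky, T. Lee, M. Santha, and S. Sanyal. A Composition Theorem for Randomized Query Complexity via Max Conflict Complexity. *Proceedings of ICALP*, 2019. arXiv:1811.10752.

[10] D. S. Hochbaum and J. Naor. Simple and Fast Algorithms for Linear and Integer Programs with Two Variables per Inequality. *SIAM Journal on Computing*, 23:1179–1192, 1994.

[11] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ Algorithm for Maximum Matchings in Bipartite Graphs. *SIAM Journal on Computing*, 2:225–231, 1973.

[12] A. Mukherjee and M. Hansen. A Dynamic Stochastic Model for the Single Airport Ground Holding Problem. *Transportation Science*, 41:444–456, 2007.

[13] H. N. Nguyen and K. Onak. Constant-Time Approximation Algorithms via Local Improvements. *Proceedings of FOCS*, 2008.

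[14] J.-C. Picard. Maximal Closure of a Graph and Applications to Combinatorial Problems. *Management Science*, 22:1268–1272, 1976.

[15] O. Richetta and A. R. Odoni. Dynamic Solution to the Ground-Holding Problem in Air Traffic Control. *Transportation Research Part A*, 28:167–185, 1994.

[16] C. Swamy and D. B. Shmoys. Sampling-Based Approximation Algorithms for Multistage Stochastic Optimization. *SIAM Journal on Computing*, 41:975–1004, 2012.

[17] P. B. Vranas, D. Bertsimas, and A. R. Odoni. The Multi-Airport Ground-Holding Problem in Air Traffic Control. *Operations Research*, 42:249–261, 1994.

[18] Y. Yoshida, M. Yamamoto, and H. Ito. An Improved Constant-Time Approximation Algorithm for Maximum Matchings. *Proceedings of STOC*, 2009.

[19] J. Zhang and P. Jaillet. Efficient Online Mirror Descent Stochastic Approximation for Multi-Stage Stochastic Programming. arXiv:2506.15392.

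[20] P. Zipkin. On the Structure of Lost-Sales Inventory Models. *Operations Research*, 56:937–944, 2008.
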